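# The Adaptation Gap of Low-Rank Fine-Tuning: A Sharp Trace Law Without Linearization

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a subgroup lose when full fine-tuning is replaced by a rank-$r$ adapter? We determine the worst case for arbitrary twice continuously differentiable losses, with no linearization, convexity or spectral decay. Let $R$ be the Frobenius norm of the full update. Let $T$ bound the sum of the positive Hessian eigenvalues on a compact set of updates with the same nuclear norm. For one loss, the worst-case excess of the best rank-$r$ adapter is exactly $TR^2/(2r^2)$, for every $r$. For $k$ subgroups and $r>6\sqrt{k-1}$, a single adapter keeps every excess at most $TR^2/(2(r-6\sqrt{k-1})^2)$, however strongly the subgroup gradients conflict. Bounds independent of the gradients exist up to $k\approx r^2/2$ and no further. If the gradients have norm at most $G$, the rank necessary and sufficient for excess $\varepsilon\le GR/8$ is, up to absolute constants,
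$$
R\sqrt{\frac T\varepsilon}+\frac{GR}{\varepsilon}\sqrt{\log\Big(1+\frac{k\varepsilon^2}{G^2R^2}\Big)} .
$$
Width and sample size do not appear. The upper bounds follow from a nonlinear form of the Barvinok–Pataki rank reduction theorem.

## 1 Introduction

An adapter's rank is chosen once, but its cost can differ from group to group. LoRA (Hu et al., 2022) restricts the update of a weight matrix to rank $r$, whereas a full fine-tuning update may have many comparable singular values. The discarded directions could be the ones on which some subgroup depends.

Jalal, Deb and Salekin (2026) study subgroup losses through the *reachable Fisher*, the Fisher matrix in adapter coordinates. Their directional guarantee concerns small steps at points where the subgroup gradients agree. They show that a trace cannot certify the sign or size of such a step's effect, although traces track subgroup difficulty in their experiments. This leaves the global question open: *how large must the rank be for every subgroup to keep what full fine-tuning gave it, and what controls that rank?*

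We show that the relevant measure of curvature is a trace. Our contributions:

- **We find the exact price of a rank constraint.** For one smooth loss it is $TR^2/(2r^2)$, and the constant is optimal at every rank (Theorem 1).
- **We determine the cost of protecting many subgroups.** The rate $r^{-2}$ holds simultaneously for almost $r^2/2$ groups (Theorem 2). For larger families a gradient term of order $r^{-1}$ appears (Theorem 3). Matching lower bounds give the required rank (Corollary 1).
- **We prove a rank reduction theorem for nonconvex functions.** It ignores the $q$ largest Hessian eigenvalues at a cost of $O(\sqrt q)$ in rank (Theorem 4).
- **We give a data-free construction.** One singular value decomposition and one Gaussian matrix attain the single-loss rate in expectation (Proposition 1).

**Takeaways.** A full update need not be close to a low-rank matrix for a low-rank adapter to match its losses. Small total positive curvature is enough. Our results concern what adapters can achieve, and they do not describe what gradient descent finds from the usual initialization.

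## 2 Related work

**The rank LoRA needs.** Zeng and Lee (2024) bound approximation error through discarded singular values. For linearized networks, Malladi et al. (2023) use random projections of rank about $\varepsilon^{-2}$. Jang, Lee and Ryu (2024) obtain exact optima with $r(r+1)/2\le KN$ for $N$ examples and $K$ outputs. Nguyen-Chi et al. (2026) remove the linearization, with exact rank bounds that depend on layer dimensions and activation ranks. Kim, Kim and Ryu (2025) and Zhang et al. (2026) study nonlinear landscapes under restricted strong convexity, assuming an exactly or approximately low-rank minimizer. Our bounds apply to any full update and involve no dimension.

**Rank reduction.** Barvinok (1995) and Pataki (1998) preserve $k$ linear measurements of a positive semidefinite matrix at rank $\sqrt{2k}$. Approximate versions for linear measurements are due to So, Ye and Zhang (2008), Alon and Klartag (2017), and Jain (2026). The last two contain logarithms of the type $\log(k/r^2)$ that appears in Theorem 3. For convex functions with bounded Hessian *operator norm*, the error of rank $r$ on the spectrahedron is $\Theta(1/r)$ (Hazan, 2008; Jaggi, 2011). We identify the law under a *trace* bound, without convexity.

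**Compression and subgroups.** Tran et al. (2022) relate the unequal effects of pruning to group gradients and Hessians. Ding et al. (2024) find no consistent subgroup disadvantage of LoRA in experiments. Tantipongpipat et al. (2019) show that about $\sqrt{2k}$ extra dimensions suffice for fair PCA with $k$ groups.

**Borrowed ideas.** Testing second-order optimality between a low-rank factor and excess gradient directions is standard in Burer–Monteiro analysis (see Ha, Liu and Barber, 2020). Lemma 2 uses the concave penalty of C.-H. Zhang (2010), following its matrix use by Liu, Hernandez and Lee (2019). Smoothing a maximum and exempting its heaviest terms comes from discrepancy theory (Lovett and Meka, 2015; Pesenti and Vladu, 2023). Keeping leading directions and randomizing the rest is the idea of Hutch++ (Meyer et al., 2021). The main new ingredients are the potential in Lemma 1 and the extremal loss in Appendix A.4.

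## 3 The trace law for the adaptation gap

We first define the gap and state its bounds, then give the general theorem behind them. Proofs are in Appendix A.

### 3.1 Setup and the positive trace

**Subgroup losses.** Let $L_1,\dots,L_k:\mathbb R^{m\times n}\to\mathbb R$ be $C^2$ functions of the weight update. They may be empirical or population losses. Fix any nonzero update $\Delta$, which need not be optimal, and put $R=\|\Delta\|_F$. The *adaptation gap* at rank $r\ge1$ is
$$
\operatorname{gap}_r=\inf_{\operatorname{rank}X\le r}\ \max_{a\le k}\ \big[L_a(X)-L_a(\Delta)\big].
$$

**Adapter geometry.** Write the compact singular value decomposition as $\Delta=U\Sigma V^\top$, with singular values $\sigma_1\ge\dots\ge\sigma_d>0$. Give the symmetric matrices $\mathbb S^d$ the Frobenius inner product, and set
$$
f_a(S)=L_a(USV^\top)-L_a(\Delta),\qquad
\mathcal K=\{S\in\mathbb S^d:S\succeq0,\ \operatorname{tr}S=\operatorname{tr}\Sigma\}.
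$$
All upper bounds in this section are achieved by some $X=USV^\top$ with $S\in\mathcal K$. Such an adapter has the same nuclear norm as $\Delta$.

**Curvature and slope.** For a self-adjoint operator $H$ with decreasingly ordered eigenvalues and an integer $q\ge0$, let
$$
\operatorname{tr}^+_qH=\sum_{i>q}\max\{\lambda_i(H),0\},\qquad \operatorname{tr}^+=\operatorname{tr}^+_0 .
$$
Let $T$ and $G$ satisfy
$$
\operatorname{tr}^+\nabla^2f_a(S)\le T,\qquad \|\nabla f_a(S)\|_F\le G\qquad(a\le k,\ S\in\mathcal K). \tag{1}
$$
Finite values always exist, by compactness. Since $S\mapsto USV^\top$ is an isometry, the corresponding bounds for $L_a$ imply (1).

**Reachable Fisher.** For exponential-family likelihood losses, the decomposition of Jalal et al. reads $\nabla^2f_a=F^{\mathrm R}_a+\Xi_a$. Here $F_a^{\mathrm R}$ is the reachable Fisher in the coordinates $S$, and $\Xi_a$ is the Hessian–Fisher defect. One may therefore take
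$$
T=\max_{a,\ S\in\mathcal K}\big(\operatorname{tr}F^{\mathrm R}_a+\operatorname{tr}^+\Xi_a\big).
$$
For a linearized network the defect vanishes and only the Fisher trace remains.

### 3.2 Two costs: curvature and conflicting slopes

*Table 1: The worst-case adaptation gap.*

| Number of groups | Gap | Result |
|---|---|---|
| $k=1$ | exactly $TR^2/(2r^2)$ | Theorem 1 |
| $k=o(r^2)$ | $(1+o(1))\,TR^2/(2r^2)$ | Theorem 2(i) |
| $k\le(1-\delta)r^2/2$ | $\Theta_\delta(TR^2/r^2)$ | Theorem 2(ii) |
| $40r^2\le k\le5^{4r^2}$ | an additional $\Theta\big(GR\sqrt{\log(k/r^2)}/r\big)$ | Theorem 3 |

**Theorem 1 (The exact price of rank).** *For $k=1$ and every $r\ge1$,*
$$
\operatorname{gap}_r\le\frac{TR^2}{2r^2}.
$$
*Conversely, let $r\ge1$ and $T,R,\delta>0$. There are a $C^2$ loss $L$ and an update of norm $R$ with $\operatorname{gap}_r\ge(1-\delta)TR^2/(2r^2)$. This loss satisfies $\operatorname{tr}^+\nabla^2L\le T$ and $\|\nabla L\|_F\le2TR/r^2$ everywhere.*

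*Takeaway.* If $\operatorname{tr}^+\nabla^2L\le T$ everywhere, then
$$
\inf_{\operatorname{rank}X\le r}L(X)\ \le\ \inf_\Delta\Big[L(\Delta)+\frac{T}{2r^2}\|\Delta\|_F^2\Big].
$$
A rank constraint costs no more than weight decay of strength $T/r^2$ on the full update.

Truncating the singular value decomposition does not achieve this. Take $\Delta=RI_{2r}/\sqrt{2r}$, and let $D$ be the unit vector along the discarded part. Under the loss $\frac T2\langle D,X-\Delta\rangle^2$, truncation loses $TR^2/4$ for every $r$.

**Theorem 2 (Almost $r^2/2$ groups share the same rate).**

*(i) If $r>6\sqrt{k-1}$, then*
$$
\operatorname{gap}_r\le\frac{TR^2}{2\,(r-6\sqrt{k-1})^2}.
$$

*(ii) If $k\le(1-\delta)r^2/2$ with $0<\delta<1$, then $\operatorname{gap}_r\le C\delta^{-5}TR^2/r^2$ for an absolute constant $C$.*

*(iii) If $k\ge(r+1)(r+2)/2$, then $\operatorname{gap}_r$ can be arbitrarily large with $T=0$ and $R$ fixed.*

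Parts (i) and (ii) require no slope matching and do not involve $G$. Beyond the threshold, the slopes must enter.

**Theorem 3 (Any number of groups).** *For all $k,r\ge1$,*
$$
\operatorname{gap}_r\le\frac{2TR^2}{r^2}+\frac{4GR}{r}\sqrt{1+\log\Big(1+\frac{144k}{r^2}\Big)} .
$$
*Conversely, let $1\le j\le4r^2$ be an integer and $k\ge8r^25^j$. There are $k$ linear losses with gradient norm $G$, and an update of norm $R$, for which $\operatorname{gap}_r\ge GR\sqrt j/(8r)$.*

Let $r^\star$ be the least $r\ge1$ such that $\operatorname{gap}_r\le\varepsilon$ in every instance, of any matrix size, with parameters $k,T,G,R$.

**Corollary 1 (The required rank).** *For $0<\varepsilon\le GR/8$, up to absolute constants,*
$$
r^\star\asymp R\sqrt{\frac T\varepsilon}+\frac{GR}{\varepsilon}\sqrt{\log\Big(1+\frac{k\varepsilon^2}{G^2R^2}\Big)} .
$$

*Takeaway.* The second term grows like $\sqrt k$ until $k\approx(GR/\varepsilon)^2$, and only like the square root of a logarithm afterwards. Even treating each of $N$ examples as its own group makes it $O(GR\sqrt{\log N}/\varepsilon)$.

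### 3.3 Which part of the curvature matters

All the upper bounds above come from one statement, in which the $q$ largest Hessian eigenvalues are unrestricted. Their eigenvectors may vary from point to point.

**Theorem 4 (Nonlinear rank reduction).** *Let $f\in C^2(\mathbb S^d)$ satisfy $\operatorname{tr}_q^+\nabla^2f\le T$ on $\mathcal K$.*

*(i) If $r>6\sqrt q$, some $S\in\mathcal K$ of rank at most $r$ satisfies*
$$
f(S)\le f(\Sigma)+\frac{TR^2}{2(r-6\sqrt q)^2}.
$$

*(ii) Let $s,u,p\ge1$ be integers with $\ell:=\binom{p+2}2-1-q\ge1$. Some $S\in\mathcal K$ of rank at most $s+u+p-1$ satisfies*
$$
f(S)\le f(\Sigma)+\frac{TR^2}{2s^2}\Big(1+\frac{8q^2}{su\ell}\Big).
$$

If $f$ is the squared residual of $q$ linear equations, we may take $T=0$. Part (ii) with $s=u=1$ then gives the Barvinok–Pataki rank $\sqrt{2q}+O(1)$.

**Remark 1 (Two simpler traces fail).** The ordinary Hessian trace of the loss does not control the gap. On $(r+1)\times(r+1)$ matrices, $L(X)=-K\det X$ has zero Hessian trace, yet its gap at $\Delta=I$ is $K$.

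The Fisher trace without the defect also fails. Let $\Delta=RI_{2r}/\sqrt{2r}$, whose distance from the matrices of rank at most $r$ is $R/\sqrt2$. Choose a smooth $1$-Lipschitz function $g$ with $g(\Delta)=0$ and $g\ge R/2$ on those matrices. Unit-variance Gaussian regression with mean $g$ and label $0$ has Fisher trace at most $1$ and gap at least $R^2/8$, for every $r$.

### 3.4 Scope: several layers, signed gaps and smoothed rates

Suppose several matrices are updated, by $\Delta_1,\dots,\Delta_J$, with associated sets $\mathcal K_1,\dots,\mathcal K_J$. Let $T_l$ bound $\operatorname{tr}^+$ of the $l$th diagonal Hessian block of every group on $\mathcal K_1\times\dots\times\mathcal K_J$.

**Corollary 2 (Deep networks).** *If every $r_l>6\sqrt{k-1}$, there are adapters of ranks at most $r_l$ for which every group's excess is at most*
$$
\sum_{l}\frac{T_l\|\Delta_l\|_F^2}{2(r_l-6\sqrt{k-1})^2}.
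$$

Cross-layer Hessian blocks do not enter. Because convexity is not required, we can also control losses from both sides.

**Corollary 3 (Preserving disparities).** *Suppose $\operatorname{tr}^+(\pm\nabla^2f_a)\le T$ on $\mathcal K$ for all $a$, and $r>6\sqrt{2k}$. Then one adapter $X$ of rank at most $r$ satisfies*
$$
|L_a(X)-L_a(\Delta)|\le\frac{TR^2}{2(r-6\sqrt{2k})^2}\qquad\text{for all }a.
$$

Every signed gap $L_a-L_b$ is then preserved to within twice this amount. The functions $L_a$ may also be smoothed true-positive and false-positive rates, so smoothed equalized-odds constraints are covered.

## 4 From theory to a computable adapter

The adapters of Section 3 are obtained from nonconvex minimization. The following adapter uses no data. Let $r=2s$ and assume $d>s$, since otherwise $\Delta$ itself will do. Write $\Sigma=\Sigma_{\rm top}+\Sigma'$, where $\Sigma_{\rm top}$ keeps the first $s$ diagonal entries. Draw $W\in\mathbb R^{d\times s}$ with independent $\mathcal N(0,1/s)$ entries, and set
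$$
\widehat X=U\big(\Sigma_{\rm top}+\Sigma'^{1/2}WW^\top\Sigma'^{1/2}\big)V^\top .
$$

**Proposition 1 (Data-free compression).** *Suppose the $f_a$ have bounded Hessians and satisfy (1) on the whole positive semidefinite cone. Then $\operatorname{rank}\widehat X\le r$ and*
$$
\mathbb E\max_a\big[L_a(\widehat X)-L_a(\Delta)\big]\le\frac{12\,TR^2}{r^2}+\frac{7\,GR\sqrt{\log k}}{r}.
$$

The first term has optimal order, and so does the second when $40r^3\le k\le5^{4r^2}$. The distribution of $\widehat X$ does not depend on the losses. The guarantee therefore also covers unlabeled subgroups and shifted distributions that satisfy the hypotheses.

## 5 Discussion and conclusion

Total positive curvature sets the worst-case price of low rank, and subgroup slopes can matter only once the number of groups approaches $r^2/2$. This complements the negative results of Jalal et al. A trace does not certify the effect of a given step, but a trace bound over $\mathcal K$ certifies that a good adapter exists.

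**Scope and outlook.** The constant $T$ is a bound over $\mathcal K$ and cannot be read from one checkpoint. We have not measured it in trained networks. Smoothness excludes ReLU kinks and hard error rates. The lower bounds range over all smooth losses, so a particular architecture may do better. We claim no running time for the adapters of Section 3, and whether ordinary LoRA training attains their bounds on nonconvex losses remains open.

## Appendix A. Additional results and proofs

We use two consequences of the Courant–Fischer theorem.

**(F1)** Let $D_\alpha$ be orthonormal and $w_\alpha\ge0$. Suppose $H[D,D]\ge\sum w_\alpha c_\alpha^2$ for all $D=\sum c_\alpha D_\alpha$. Then $\operatorname{tr}_q^+H$ is at least the sum of the $w_\alpha$ that remain after the $q$ largest are deleted.

**(F2)** The function $\operatorname{tr}^+H=\max_{0\preceq P\preceq I}\operatorname{tr}(PH)$ is monotone and sublinear. If $H\preceq H'+H''$ and $\operatorname{rank}H''\le q$, then $\operatorname{tr}_q^+H\le\operatorname{tr}^+H'$.

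### A.1 Absorbing the spectrum into a low-rank part

Throughout A.1 and A.2, $f$ satisfies the hypothesis of Theorem 4.

**Lemma 1 (Absorption).** *For every integer $s\ge1$ and $\gamma>0$, there are $Y,Z\succeq0$ with $Y+Z\in\mathcal K$, $\operatorname{rank}Y\le s$, and*
$$
f(Y+Z)+\gamma(\operatorname{tr}Z)^2\le f(\Sigma)+\frac{TR^2}{2s^2}+\frac{4\gamma q^2R^2}{s^3}.
$$

*Proof.* If $d\le s$, take $Y=\Sigma$ and $Z=0$. Otherwise fix $\mu>T/s^2$ and $b>2q/s$.

*Step 1: the potential.* Consider the closed cone
$$
\mathcal C=\{(E,h,Y,Z):\ 0\preceq E\preceq hI,\ \ Y,Z\succeq0,\ \ \operatorname{rank}Y\le s\}.
$$
Write $S=E+Y+Z$. On the slice of $\mathcal C$ where $\operatorname{tr}S=\operatorname{tr}\Sigma$, minimize
$$
\Phi=f(S)+\frac\mu2\|E\|_F^2+\mu h\operatorname{tr}Y+\gamma(\operatorname{tr}Z+bh)^2 .
$$
On this slice $S\in\mathcal K$, the three matrices are bounded, and $\Phi\to\infty$ as $h\to\infty$. Hence a minimizer $\xi$ exists.

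One feasible point is $h=\sigma_{s+1}$, $E=\operatorname{diag}(\min\{\sigma_i,h\})$, $Y=\Sigma-E$, $Z=0$. At this point $h\operatorname{tr}Y=\langle E,Y\rangle$ and $h^2\le R^2/s$. Therefore
$$
\Phi(\xi)\le f(\Sigma)+\frac{\mu R^2}2+\frac{\gamma b^2R^2}{s}. \tag{2}
$$
We will show that $h=0$ at $\xi$, which forces $E=0$. The lemma then follows from (2) by compactness, on letting $\mu\downarrow T/s^2$ and $b\downarrow2q/s$. Suppose from now on that $\xi=(E,h,Y,Z)$ has $h>0$.

*Step 2: first-order conditions.* Put
$$
\nu=-\frac{D\Phi(\xi)[\xi]}{\operatorname{tr}\Sigma},\qquad M=-\nabla f(S)-\nu I,\qquad w=2\gamma(\operatorname{tr}Z+bh)>0 .
$$
Let $\xi(t)$, $t\ge0$, be any smooth curve in $\mathcal C$ starting at $\xi$. Multiplying it by $\operatorname{tr}\Sigma/\operatorname{tr}S(t)$ returns it to the slice. Minimality gives $D\Phi(\xi)[\dot\xi]+\nu\operatorname{tr}\dot S\ge0$, that is,
$$
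\langle\mu E-M,\dot E\rangle+\langle\mu hI-M,\dot Y\rangle+\langle wI-M,\dot Z\rangle+(\mu\operatorname{tr}Y+bw)\dot h\ge0. \tag{3}
$$
Let $N=M-\mu hI$. Denote its positive eigenvalues by $\Lambda_j$, with orthonormal eigenvectors $v_j$. We draw three conclusions from (3).

(a) Taking $\dot Z=vv^\top$ for arbitrary $v$ gives $M\preceq wI$. Hence $\Lambda_j\le w$.

(b) Take $\dot E=E'-E$ with $0\preceq E'\preceq hI$. The resulting inequality says that $E$ is the Frobenius projection of $M/\mu$ onto this matrix interval. This projection clips eigenvalues to $[0,h]$, so $\langle M-\mu E,E\rangle=h\sum_j\Lambda_j$. Taking $(\dot E,\dot h)=\pm(E,h)$ and dividing by $h$ gives
$$
\sum_j\Lambda_j=\mu\operatorname{tr}Y+bw>0. \tag{4}
$$

(c) If $\operatorname{rank}Y<s$, every direction $\dot Y=vv^\top$ is allowed. Then $N\preceq0$, contradicting (4). Thus $Y=\sum_{i=1}^sy_ix_ix_i^\top$ with $y_i>0$ and orthonormal $x_i$. The curves $(I+tA)Y(I+tA)^\top$, for arbitrary $A$, give $NY=0$. In particular $x_i\perp v_j$ for all $i,j$.

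*Step 3: second-order conditions.* For real numbers $c_{ij}$, define
$$
\Omega=\sum_{i,j}\frac{c_{ij}}{\sqrt2\,y_i}(v_jx_i^\top-x_iv_j^\top),\qquad Y(t)=e^{t\Omega}Ye^{-t\Omega}.
$$
Keep $E,h,Z$ fixed. This curve is feasible for all real $t$ and changes only the term $f(S)$ of $\Phi$. At $t=0$,
$$
\dot Y=\sum_{i,j}c_{ij}D_{ij},\qquad \ddot Y=\Omega^2Y+Y\Omega^2+2\Omega Y\Omega^\top,
$$
where the matrices $D_{ij}=(v_jx_i^\top+x_iv_j^\top)/\sqrt2$ are orthonormal. Since $\operatorname{tr}\ddot Y=0$ and $NY=YN=0$, minimality yields
$$
\nabla^2f(S)[\dot Y,\dot Y]\ \ge\ -\langle\nabla f(S),\ddot Y\rangle
=2\langle N,\Omega Y\Omega^\top\rangle=\sum_{i,j}\frac{\Lambda_j}{y_i}\,c_{ij}^2 .
$$

*Step 4: counting curvature.* Delete the $q$ largest weights $\Lambda_j/y_i$, or all of them if there are fewer. Let $q_j\le s$ be the number deleted with second index $j$. By Cauchy–Schwarz, the remaining weights with index $j$ sum to at least
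$$
\frac{\Lambda_j(s-q_j)^2}{\operatorname{tr}Y}\ge\frac{\Lambda_j(s^2-2sq_j)}{\operatorname{tr}Y}.
$$
Now (F1), (a) and (4) give
$$
T\ge\frac{s^2\sum_j\Lambda_j-2sqw}{\operatorname{tr}Y}
=\mu s^2+\frac{sw(sb-2q)}{\operatorname{tr}Y}>T.
$$
This contradiction shows that $h=0$. ∎

### A.2 Reducing the remainder

**Lemma 2 (A remainder of small trace).** *Let $Y,Z\succeq0$ with $Y+Z\in\mathcal K$, and let $u,p,\ell$ be as in Theorem 4(ii). There is $Z'\succeq0$ with $\operatorname{tr}Z'=\operatorname{tr}Z$, $\operatorname{rank}Z'\le u+p-1$, and*
$$
f(Y+Z')\le f(Y+Z)+\frac{T(\operatorname{tr}Z)^2}{u\ell}.
$$

*Proof.* Assume $Z\ne0$. Put $\tau=\operatorname{tr}Z/u$ and fix $\kappa>T/\ell$. Let $\psi(t)=\tau t-t^2/2$ on $[0,\tau]$, and $\psi(t)=\tau^2/2$ for $t\ge\tau$. Choose $Z'$ to minimize $f(Y+Z')+\kappa\operatorname{tr}\psi(Z')$ among positive semidefinite matrices of trace $\operatorname{tr}Z$. Since $0\le\psi(t)\le\tau t$,
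$$
f(Y+Z')\le f(Y+Z)+\kappa(\operatorname{tr}Z)^2/u .
$$

Suppose $p+1$ eigenvalues of $Z'$ lie in $(0,\tau)$. Let $D$ be any traceless symmetric matrix supported on the span of their eigenvectors. Then $Z'+tD$ is feasible for small $|t|$, and the penalty has second derivative $-\kappa\|D\|_F^2$ along this line. Hence $\nabla^2f[D,D]\ge\kappa\|D\|_F^2$ on a space of dimension $\binom{p+2}2-1=q+\ell$. By (F1), $T\ge\kappa\ell$, a contradiction.

So at most $p$ eigenvalues lie in $(0,\tau)$. If there is at least one, the trace constraint allows at most $u-1$ eigenvalues in $[\tau,\infty)$. If there is none, the rank is at most $u$. In both cases it is at most $u+p-1$. Let $\kappa\downarrow T/\ell$ and use compactness. ∎

**Proof of Theorem 4.** For (ii), apply Lemma 1 with $\gamma=T/(u\ell)$, then Lemma 2, and take $S=Y+Z'$. The case $T=0$ follows by a limit.

For (i) with $q=0$, apply Lemma 1 with $s=r$ and let $\gamma\to\infty$. Since $f$ is bounded on $\mathcal K$, we have $Z\to0$. Any limit point of $Y$ is the required matrix.

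For (i) with $q\ge1$, use (ii) with $u=\lceil\sqrt q\rceil$, $p=\lfloor3\sqrt q\rfloor$ and $s=r-(u+p-1)$. Then
$$
s\ge r-4\sqrt q>2\sqrt q,\qquad \ell\ge\frac{(p+1)^2}2-q\ge\frac{7q}2,\qquad \frac{8q^2}{u\ell}\le4\sqrt q .
$$
With $x=2\sqrt q/s<1$, we have $1+2x\le(1-x)^{-2}$. The error is therefore at most $TR^2/(2(s-2\sqrt q)^2)$, which proves (i). ∎

### A.3 Upper bounds for subgroups

**Proof of the upper bounds in Theorems 1 and 2.** For $\eta>0$, let $f=\eta^{-1}\log\sum_ae^{\eta f_a}$. Then $f\ge\max_af_a$ and $f(\Sigma)=\eta^{-1}\log k$. With probability weights $\pi_a\propto e^{\eta f_a}$,
$$
\nabla^2f=\sum_a\pi_a\nabla^2f_a+\eta\operatorname{Cov}_{a\sim\pi}(\nabla f_a). \tag{5}
$$
The covariance has rank at most $k-1$. By (F2), $\operatorname{tr}^+_{k-1}\nabla^2f\le T$ on $\mathcal K$ for every $\eta$. Apply Theorem 4(i) with $q=k-1$, let $\eta\to\infty$, and pass to a convergent subsequence in $\mathcal K$. This proves Theorem 2(i), whose case $k=1$ is the upper bound of Theorem 1.

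For Theorem 2(ii), note that $r\ge2$. Argue in the same way using Theorem 4(ii), with $s=u=\lceil\delta r/8\rceil$ and $p=r+1-2s$. Then $p+1\ge(1-\delta/4)r>1$ and
$$
\ell=\binom{p+2}2-k\ge\frac{(p+1)^2}{2}-k\ge\frac{\delta r^2}4 .
$$
Thus the integers $p,\ell$ are positive. Since $q\le r^2/2$, we get $8q^2/(su\ell)\le512\,\delta^{-3}$, and the bound follows. ∎

**Proof of the upper bound in Theorem 3.** Let $Q=r^2/144$ and $\eta>0$. Define
$$
\varphi(x)=-\frac{\log(1-e^{-\eta x})}{\eta Q}\quad(x>0),\qquad
f(S)=\min_{t>\max_af_a(S)}\Big\{t+\sum_a\varphi\big(t-f_a(S)\big)\Big\}.
$$
Since $\varphi>0$, we have $f\ge\max_af_a$. The expression in braces has positive second derivative in $t$ and diverges at both ends of its domain. Its minimizer is therefore unique, and it is a $C^2$ function of $S$ by the implicit function theorem.

At the minimizer, the positive numbers $\pi_a=-\varphi'(t-f_a)$ sum to $1$. Direct differentiation gives $\omega_a:=\varphi''(t-f_a)=\eta\pi_a(1+Q\pi_a)$. With $g=\sum_a\omega_a\nabla f_a$,
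$$
\nabla^2f=\sum_a\pi_a\nabla^2f_a+\sum_a\omega_a\nabla f_a\otimes\nabla f_a-\frac{g\otimes g}{\sum_a\omega_a}.
$$
At most $\lfloor Q\rfloor$ groups have $\pi_a>1/Q$, and all others have $\omega_a\le2\eta\pi_a$. By (F2),
$$
\operatorname{tr}^+_{\lfloor Q\rfloor}\nabla^2f\le T+2\eta G^2\quad\text{on }\mathcal K.
$$

At $S=\Sigma$, the choice $t=\eta^{-1}\log(1+k/Q)$ gives $k\varphi(t)=\frac{k}{\eta Q}\log(1+Q/k)\le1/\eta$. Hence $f(\Sigma)\le\beta/\eta$, where $\beta=1+\log(1+k/Q)$. Since $r-6\sqrt{\lfloor Q\rfloor}\ge r/2$, Theorem 4(i) gives
$$
\operatorname{gap}_r\le\frac\beta\eta+\frac{2(T+2\eta G^2)R^2}{r^2}.
$$
Take the infimum over $\eta$. ∎

**Proof of Corollaries 2 and 3.** For Corollary 2, apply Theorem 2(i) to one layer at a time, holding the others at their current values. Every intermediate point lies in $\mathcal K_1\times\dots\times\mathcal K_J$, and the excesses add. For Corollary 3, apply Theorem 2(i) to the $2k$ functions $\pm L_a$. ∎

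### A.4 Lower bounds

**Proof of sharpness in Theorem 1.** Fix an integer $p>\max\{r,6\}$, and let $d$ be large.

*Step 1: a smoothed top eigenvalue.* For $S\in\mathbb S^d$, let $a_1\ge\dots\ge a_d$ be the positive parts of its eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Put
$$
N_p(S)=\Big(\sum_ia_i^p\Big)^{1/p},\qquad v=N_p-\frac{N_4}{p}.
$$
The spectral functions $N_p$ and $N_4$ are convex and $1$-Lipschitz in Frobenius norm.

We use the following fact (Lewis and Sendov, 2001). If $g$ is $C^2$, then $S\mapsto\operatorname{tr}g(S)$ is $C^2$. Its Hessian eigenvalues are the divided differences of $g'$ at $(\lambda_i,\lambda_j)$, $i\le j$. In particular, $N_p$ and $N_4$ are $C^2$ where they are positive.

We claim that wherever $v>0$,
$$
N_p\operatorname{tr}\nabla^2N_p\le d\,p^{8/(p-4)}+p^6d^{3/4}. \tag{6}
$$
By homogeneity we may assume $N_p=1$, so that $a_i\le1$ and $\sum_ia_i^4\le p^4$. For $i\le j$, the divided difference of $t_+^{p-1}$ at $(\lambda_i,\lambda_j)$ is at most
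$$
\sum_{e=0}^{p-2}a_i^{p-2-e}a_j^{e}\le a_i^{p-2}+p\,a_i^{p-3}a_j .
$$
Concavity of the $p$th root therefore gives
$$
\operatorname{tr}\nabla^2N_p\le d\sum_ia_i^{p-2}+p\sum_ia_i^{p-3}\sum_ja_j .
$$
Hölder's inequality between the exponents $4$ and $p$ gives $\sum a_i^{p-2}\le p^{8/(p-4)}$. Also $\sum a_i^{p-3}\le\sum a_i^4\le p^4$ and $\sum a_j\le p\,d^{3/4}$. This proves (6).

*Step 2: the loss.* Let $\theta=1-r/p$ and $c=\theta d/r$, and define
$$
\chi(t)=\int_1^2\max_{0\le y\le c}\big\{y(t-x)-y^2/2\big\}\,dx .
$$
The derivative of the integrand in $t$ is $t-x$ clipped to $[0,c]$. Hence $\chi$ is $C^2$, vanishes for $t\le1$, and satisfies
$$
0\le\chi'(t)\le\min\{t_+,c\},\qquad0\le\chi''\le1,\qquad\chi(t)\ge c(t-2)-c^2/2 .
$$
On $\mathbb R^{d\times d}$, with $S=(X+X^\top)/2$, set
$$
L(X)=\frac1d\,\chi(v(S))-\frac{\theta^2}{r^2}\operatorname{tr}X .
$$
This function is $C^2$, and its Hessian vanishes where $v<1$. Elsewhere, convexity of $N_p$ and $N_4$ gives $\nabla^2(\chi\circ v)\preceq\nabla v\otimes\nabla v+N_p\nabla^2N_p$. Since $\|\nabla v\|_F\le2$, (6) shows that everywhere
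$$
\operatorname{tr}^+\nabla^2L\le T_0:=p^{8/(p-4)}+p^6d^{-1/4}+4/d .
$$
For $d\ge4r^2$, we also have $\|\nabla L\|_F\le2/r+\sqrt d/r^2\le2\sqrt d/r^2$.

*Step 3: the gap.* For large $d$, $v(I_d)=d^{1/p}-d^{1/4}/p<0$. Thus $L(I_d)=-\theta^2d/r^2$.

Now let $\operatorname{rank}X\le r$. The quadratic form of $S$ vanishes on $\ker X$, so $S$ has at most $r$ positive eigenvalues. Consequently $N_4\le rN_p$ and $\operatorname{tr}X\le rN_p$, which gives $v\ge\theta N_p\ge\theta\operatorname{tr}X/r$. The lower bound on $\chi$ then yields $L(X)\ge-\theta^2d/(2r^2)-2$. Therefore
$$
L(X)-L(I_d)\ge\frac{\theta^2d}{2r^2}-2 .
$$
The ratio of the right side to $T_0d/(2r^2)$ tends to $1$ as first $d\to\infty$ and then $p\to\infty$.

Finally, take $\Delta=RI_d/\sqrt d$ and the rescaled loss $\frac{TR^2}{T_0d}L(\sqrt d\,X/R)$. Its positive Hessian trace is at most $T$. Since $T_0\ge1$, its gradient norm is at most $2TR/r^2$. ∎

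**Proof of Theorem 2(iii).** Let $\Delta=RI_{r+1}/\sqrt{r+1}$. Choose a basis $(P_a)$ of $\mathbb S^{r+1}$ consisting of positive semidefinite matrices, with coordinate functionals $c_a$. Put $L_a(X)=-Kc_a(S)$, where $S=(X+X^\top)/2$. Repeat losses if $k$ exceeds the size of the basis.

Fix $B>0$, and suppose every excess at $X$ is at most $B$. Then $S\succeq\Delta-(B/K)\sum_aP_a$. For large $K$ the right side is positive definite, so $X$ has rank $r+1$. Hence $\operatorname{gap}_r\ge B$. ∎

**Proof of the lower bound in Theorem 3.** Let $\Delta=RI_{2r}/\sqrt{2r}$. Every $X$ of rank at most $r$ satisfies $\|X-\Delta\|_F\ge R/\sqrt2$.

Partition the $4r^2$ entries into at most $8r^2/j$ blocks of size at most $j$. In each block choose a $\frac12$-net of the unit sphere with at most $5^j$ points. For each net point $D$, introduce the loss $G\langle D,X\rangle$, repeating losses to reach $k$.

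Some block of $X-\Delta$ has norm at least $R\sqrt j/(4r)$. Some net point has inner product with that block at least half its norm. The corresponding group has excess at least $GR\sqrt j/(8r)$. ∎

**Proof of Corollary 1.** Put $A=GR/\varepsilon\ge8$ and $B=A\sqrt{\log(1+k/A^2)}$.

*Upper bound.* If $k\le A^2$, then $B^2\ge k\log2$, and Theorem 2(i) gives $r^\star\le R\sqrt{T/(2\varepsilon)}+7\sqrt k$.

If $k>A^2$, take $r\ge\max\{2R\sqrt{T/\varepsilon},15B\}$. Then $r\ge12A$, so $1+\log(1+144k/r^2)\le3\log(1+k/A^2)$. Each term in Theorem 3 is now at most $\varepsilon/2$.

*Lower bound.* Let $r=r^\star$, and suppose $\varepsilon<TR^2/(2r^2)$. Choose $T'\le T$ with $\varepsilon<T'R^2/(2r^2)\le2\varepsilon$. Theorem 1 supplies a loss with gap above $\varepsilon$ and gradient norm at most $8\varepsilon/R\le G$. Giving this loss to all $k$ groups contradicts the definition of $r$. Hence $r\ge R\sqrt{T/(2\varepsilon)}$.

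Next put $x=r^2/A^2$ and $j=\lfloor64x\rfloor+1\le4r^2$. Then $GR\sqrt j/(8r)>\varepsilon$, so Theorem 3 forces $k<8r^25^j$. It follows that
$$
1+k/A^2\le1+40x\,5^{64x}\le e^{144x},
$$
which says $r\ge B/12$. ∎

### A.5 The data-free adapter

**Proof of Proposition 1.** The rank bound is immediate. Let $f$ be a $C^2$ function with bounded gradient and Hessian on the positive semidefinite cone, and with $\operatorname{tr}^+\nabla^2f\le T'$ there. For $0\le h\le\sigma_{s+1}$, define
$$
M_h=(\Sigma'-hI)_+^{1/2},\qquad B_h=M_hW,\qquad S_h=\Sigma-M_h^2+B_hB_h^\top\succeq0 .
$$
Then $S_{\sigma_{s+1}}=\Sigma$ and $US_0V^\top=\widehat X$.

Write $b_i$ for the columns of $B_h$. For $j>s$ with $\sigma_j>h$, the entry $(B_h)_{ji}$ has variance $(\sigma_j-h)/s$. The first and second derivatives of $B_hB_h^\top$ in that entry are $D_{ij}=e_jb_i^\top+b_ie_j^\top$ and $2e_je_j^\top$.

The function $h\mapsto\mathbb Ef(S_h)$ is continuous. Between singular values, differentiate it and apply Gaussian integration by parts. The terms containing $2e_je_j^\top$ cancel the derivative of $-M_h^2$, leaving
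$$
-\frac{d}{dh}\mathbb Ef(S_h)=\frac1{2s}\,\mathbb E\sum_{i,j}\nabla^2f(S_h)[D_{ij},D_{ij}]\le\frac{2T'}s\,\mathbb E\|B_h\|_2^2 .
$$
The inequality follows from (F2), because the map $C\mapsto CB_h^\top+B_hC^\top$ has norm at most $2\|B_h\|_2$.

For a standard Gaussian $d\times s$ matrix $\Gamma$, we have $\mathbb E\|M\Gamma\|_2\le\|M\|_F+\sqrt s\,\|M\|_2$ (Halko, Martinsson and Tropp, 2011, Proposition 10.1). The Gaussian Poincaré inequality gives $\operatorname{Var}\|M\Gamma\|_2\le\|M\|_2^2$. Hence $s\,\mathbb E\|B_h\|_2^2\le2\|M_h\|_F^2+3s\|M_h\|_2^2$. Integrating in $h$,
$$
\mathbb Ef(S_0)-f(\Sigma)\le\frac{2T'}{s^2}\Big(\sum_{j>s}\sigma_j^2+\frac32s\,\sigma_{s+1}^2\Big)\le\frac{3T'R^2}{s^2}=\frac{12\,T'R^2}{r^2}.
$$

Apply this to $f=\eta^{-1}\log\sum_ae^{\eta f_a}$. By (5) we may take $T'=T+\eta G^2$. The expected worst-group excess is therefore at most
$$
\frac{\log k}{\eta}+\frac{12(T+\eta G^2)R^2}{r^2}.
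$$
Take the infimum over $\eta$ and use $2\sqrt{12}<7$. ∎
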